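# The Sharp Cost of Stability Normalization in Companion State Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

A companion state-space model (SSM) with $n$ states represents every linear system of order $n$. SpaceTime keeps this model stable by rescaling the last column of its state matrix to unit $\ell_1$ norm, which destroys the guarantee. We ask how many states restore it, and whether another normalization needs fewer.

For the $\ell_1$ rule, the size a system needs is, up to an explicit error, the peak group delay of the all-pass filter with the same poles. For poles of modulus at most $\rho$, the worst case is asymptotic to $n(1+\rho)/(1-\rho)$.

For the best convex stability constraint and poles in a region $\Omega$, the size lies between $W(n-Cn^{1/3})$ and $Wn+1$. Here $C$ is absolute and $W$ is the mean of an envelope of Poisson kernels. For complex systems and hyperbolically convex $\Omega$, and for real systems with poles in an interval, $W=1+(\text{area}+\text{perimeter})/2\pi$ in the hyperbolic metric. With poles in $[0,0.999]$, the asymptotic cost falls from $1999$ states per pole to $3.42$.

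The lower bound covers every low-rank rescaling rule, and it persists if the model need only approximate its target slightly better than the zero filter. A closed-loop form of the $\ell_1$ rule attains it asymptotically.

## 1 Introduction

SpaceTime [1] builds time series models from SSMs with state matrix $\mathbf A=\mathbf S+ae_d^\top$, where $\mathbf S$ is the shift and the column $a$ is trained. A constraint on such a model has three jobs:

- It should keep the model **stable** throughout training.
- It should be **simple** to enforce, by projecting onto a convex set or by rescaling toward a fixed center.
- It should leave the model **expressive** at a small state size $d$.

Zhang et al. [1] treat expressivity and stability separately. Their Proposition 1 shows that the unconstrained model represents every controllable system, and their Appendix B.3 imposes $\|a\|_1=1$. The two statements do not combine: the stable denominator $(z-0.9)^2$ already has $\|a\|_1=2.61$. Parnichkun et al. [2] observed that the rule is restrictive, and trained without it.

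A larger state can repair the loss, because the readout can cancel unwanted poles. Hardt, Ma and Recht [3] used this device to move systems with separated poles into a convex stable set. To our knowledge, the number of states it requires has not been determined, nor has the cheapest constraint. We settle both to leading order, through three contributions:

1. **The $\ell_1$ rule pays a peak.** Each pole region has a group-delay envelope $G$ on the unit circle. The $\ell_1$ rule needs $\max G$ states per pole. We also estimate the size needed for each individual system, with no separation assumption (Theorem 1).
2. **The best rule pays the mean.** An explicit convex constraint needs only the mean $W$ of $G$ per pole. No rescaling rule of rank $o(n)$ does better, even for very coarse approximation (Theorems 2 and 3).
3. **A closed loop attains the mean.** It suffices to freeze a suitable $\mathbf A$, use the state matrix $\mathbf A+\mathbf B\mathbf K$, and bound the $\ell_1$ norm of the filter $(\mathbf K\mathbf A^t\mathbf B)_{t\ge0}$ (Theorem 4).

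Section 4 evaluates these constants. Related work is in Appendix A and the proofs are in Appendix B.

## 2 Preliminaries

**Problem setting.** We work over $\mathbb F=\mathbb R$ or $\mathbb C$. The single-input single-output SSM
$$x_{t+1}=\mathbf Ax_t+\mathbf Bu_t,\qquad y_t=\mathbf Cx_t+\mathbf Du_t$$
has transfer function $\mathbf D+\mathbf C(z\mathbf I-\mathbf A)^{-1}\mathbf B$. We call $\mathbf A$ *stable* if its spectral radius is at most $1$, and *strictly stable* if it is less than $1$.

If $(\mathbf A,\mathbf B)$ is controllable, varying $\mathbf C$ and $\mathbf D$ gives every numerator of degree at most $d$ over the denominator $\det(z\mathbf I-\mathbf A)$. A companion matrix with $\mathbf B=e_1$ is controllable and has characteristic polynomial $p_a(z)=z^d-\sum_{j<d}a_jz^j$. It therefore realizes all systems with denominator $q$ exactly when $q$ divides $p_a$.

A *pole region* is a nonempty compact subset $\Omega$ of the open unit disk that is closed under damping: $t\Omega\subset\Omega$ for $0\le t\le1$. Over $\mathbb R$ we also require symmetry under conjugation. Put
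$$\rho=\max_{\lambda\in\Omega}|\lambda|,\qquad \kappa=\frac{1+\rho}{1-\rho}.$$
Let $\mathcal Q_n$ be the set of monic polynomials of degree $n\ge1$ over $\mathbb F$ with all roots in $\Omega$. We study two sizes:

- $D_1(n)$ is the least $d$ such that every $q\in\mathcal Q_n$ divides some $p_a$ with $a\in\mathbb F^d$ and $\|a\|_1=1$.
- $D_{\rm cvx}(n)$ is the least $d$ for which there is a convex set $\mathcal C\subset\mathbb F^d$, giving only stable companion matrices, such that every $q\in\mathcal Q_n$ divides some $p_a$ with $a\in\mathcal C$.

Throughout, $C$ and $c$ denote positive absolute constants that may change between occurrences. They do not depend on $\Omega$. We write $\mathrm dm=\mathrm d\theta/2\pi$.

**Group delay.** For $|\lambda|<1$, let
$$b_\lambda(z)=\frac{z-\lambda}{1-\bar\lambda z},\qquad P_\lambda(\theta)=\frac{1-|\lambda|^2}{|e^{i\theta}-\lambda|^2}.$$
For $q=\prod_j(z-\lambda_j)$ with roots in the open disk, define
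$$q^*=\prod_j(1-\bar\lambda_jz),\qquad \Theta_q=\frac q{q^*},\qquad g_q=\sum_jP_{\lambda_j},\qquad \tau_q=\max_\theta g_q(\theta).$$
The function $g_q$ is the derivative of $\arg\Theta_q(e^{i\theta})$. It is the group delay of the all-pass filter $q^*/q$, and its mean is $\deg q$.

**The envelope.** Let $R_\lambda=P_\lambda$ over $\mathbb C$, and $R_\lambda=(P_\lambda+P_{\bar\lambda})/2$ over $\mathbb R$. Define
$$G(\theta)=\max_{\lambda\in\Omega}R_\lambda(\theta),\qquad M=\max_\theta G(\theta),\qquad W=\int G\,\mathrm dm .$$
Then $1\le W\le M$ and $\kappa/2\le M\le\kappa$.

For $\lambda\in\Omega$, let $q_\lambda=(z-\lambda)^n$ over $\mathbb C$, and $q_\lambda=((z-\lambda)(z-\bar\lambda))^{\lfloor n/2\rfloor}z^{n\bmod2}$ over $\mathbb R$. Every $q\in\mathcal Q_n$ has $g_q=\sum_jR_{\lambda_j}$, so
$$g_q\le nG\quad(q\in\mathcal Q_n),\qquad g_{q_\lambda}\ge(n-1)R_\lambda\quad(\lambda\in\Omega).\tag{1}$$

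## 3 Method: Counting States by Group Delay

We first analyze the rule of [1] in Section 3.1. We then optimize over rules in Section 3.2, and give a closed-loop version in Section 3.3.

### 3.1 The Cost of the $\ell_1$ Rule

**Theorem 1.** *Let $q\in\mathcal Q_n$, $0<r\le1$ and $L_r=\log(2n/r^2)$.*

*(i) If $d\ge\tau_q+C(\kappa L_r)^{2/3}\tau_q^{1/3}+C\kappa L_r$, then $q$ divides $p_a$ for some $a\in\mathbb F^d$ with $\|a\|_1=r$.*

*(ii) If $q$ divides $p_a$ for some $a\in\mathbb F^d$ with $\|a\|_1\le1$, then $d\ge\tau_q-C\kappa^{2/3}\tau_q^{1/3}$.*

*Consequently,*
$$M\big(n-Cn^{1/3}\big)\le D_1(n)\le M\big(n+Cn^{1/3}\log^{2/3}(2n)\big).$$

The shift supplies a delay of $d$ steps at every frequency, and a normalized column can move very little of that delay from one frequency to another. The most demanding frequency therefore sets the state size. For fixed $\rho$, evenly spread poles with $\tau_q\sim n$ need only $o(n)$ extra states. The denominator $(z-0.99)^n$ needs $(199+o(1))n$ states.

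### 3.2 The Best Stability Constraint

Our lower bound uses only the property that makes rescaling safe.

**Rescaling families.** Let $s\ge1$. A set $\mathcal A$ of $d\times d$ matrices is a *rank-$s$ rescaling family* with center $\mathbf A_0$ if, for every $\mathbf A\in\mathcal A$,
$$\operatorname{rank}(\mathbf A-\mathbf A_0)\le s,\qquad \mathbf A_0+t(\mathbf A-\mathbf A_0)\ \text{ is stable for }0\le t\le1.$$
The $\ell_1$ rule gives a rank-one family with center $\mathbf S$. Any convex set of stable companion matrices is also a rank-one family, with any member as its center.

We say that $\mathcal A$ *$\delta$-fits* $q$ if there are $\mathbf A\in\mathcal A$ and a polynomial $u$ with
$$\left|\frac{u(z)}{\det(z\mathbf I-\mathbf A)}-\frac{q^*(z)}{q(z)}\right|\le\delta\quad\text{almost everywhere on }|z|=1.$$
Exact realization gives $\delta=0$, and the zero filter gives $\delta=1$. The definition also covers any linear feedforward network of $s$ normalized companion SSMs: take $\mathbf A$ block diagonal, so that $d$ is the total state size.

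**Theorem 2.** *Let $\mathcal A$ be a rank-$s$ rescaling family of $d\times d$ matrices. Let $0\le\delta<1$ and $L=s+\log\frac1{1-\delta}$.*

*(i) If $\mathcal A$ $\delta$-fits every $q\in\mathcal Q_n$, then $d\ge W\big(n-CL^{2/3}n^{1/3}\big)$.*

*(ii) If the center is nilpotent and $\mathcal A$ $\delta$-fits a given $q\in\mathcal Q_n$, then $d\ge\tau_q-C(\kappa L)^{2/3}\tau_q^{1/3}$.*

The reason for (i) is that one center must serve all targets. Near each frequency it needs the delay of the worst target there, which is about $nG(\theta)$. Its mean delay is $d$.

**An optimal convex set.** Let $\psi$ be the periodic function of mean zero with $\psi'=\frac n2(G-W)$. Define
$$\mathcal C=\Big\{a\in\mathbb F^d:\ \operatorname{Re}\big[e^{-i(d\theta+\psi(\theta))}p_a(e^{i\theta})\big]\ge0\ \text{ for all }\theta\Big\}.\tag{2}$$

**Theorem 3.** *For every integer $d>Wn$, the set $\mathcal C$ is compact and convex, its companion matrices are stable, and every $q\in\mathcal Q_n$ divides $p_a$ for some $a\in\mathcal C$. A modification of $\mathcal C$ has the same properties with strict stability. Consequently,*
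$$W\big(n-Cn^{1/3}\big)\le D_{\rm cvx}(n)\le Wn+1 .$$

The construction is explicit. Given $q$, it spaces $d-n$ cancelled poles around the unit circle according to the delay that $q$ leaves unused.

**A sharp threshold.** Fix $0<\varepsilon<1$. With $\lfloor Wn\rfloor+1$ states, one convex model realizes every target exactly. With at most $(1-\varepsilon)Wn$ states, Theorem 2 shows that every rescaling family of rank at most $c\varepsilon^{3/2}n$ has error at least
$$1-\exp(-c\varepsilon^{3/2}n)$$
on some target of unit gain.

### 3.3 Optimal Normalization with Closed-loop SSMs

The closed-loop matrix $\mathbf A+\mathbf B\mathbf K$ is used in [1] for forecasting. It also gives a way to move the center of the $\ell_1$ ball. For a fixed controllable pair $(\mathbf A,\mathbf B)$ with $\mathbf A$ strictly stable, define the norm
$$\|\mathbf K\|_{\mathbf A}=\sum_{t\ge0}|\mathbf K\mathbf A^t\mathbf B|.$$
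For $\mathbf A=\mathbf S$ and $\mathbf B=e_1$, this is $\|\mathbf K\|_1$. The identity
$$\frac{\det(z\mathbf I-\mathbf A-\mathbf B\mathbf K)}{\det(z\mathbf I-\mathbf A)}=1-\sum_{t\ge0}\mathbf K\mathbf A^t\mathbf B\,z^{-t-1}\qquad(|z|\ge1)\tag{3}$$
shows that the closed loop is stable whenever $\|\mathbf K\|_{\mathbf A}\le1$.

**Theorem 4.** *For $0<\varepsilon\le1$ there are $C_\varepsilon,c_\varepsilon>0$, depending only on $\varepsilon$, with the following property. Let $n\ge C_\varepsilon\log(2\kappa)$, $d=\lceil(1+\varepsilon)Wn\rceil$ and $\mathbf B=e_1$. There is a strictly stable $d\times d$ companion matrix $\mathbf A$ over $\mathbb F$ such that every $q\in\mathcal Q_n$ divides $\det(z\mathbf I-\mathbf A-\mathbf B\mathbf K)$ for some $\mathbf K$ over $\mathbb F$ with $\|\mathbf K\|_{\mathbf A}\le e^{-c_\varepsilon n}$.*

Feedback preserves controllability, so every numerator remains available. By Theorem 2, the constant $W$ cannot be lowered.

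**What the feedback contributes.** Let $p$ and $p_0$ be the closed-loop and open-loop characteristic polynomials. By (3), a target $u/p$ differs from $u/p_0$ by a relative error of at most $\|\mathbf K\|_{\mathbf A}$ at every frequency. Above the threshold, the frozen poles alone thus approximate every target exponentially well. Rescaled low-rank feedback makes the realization exact, but it does not reduce the leading-order worst-case size. By Theorems 1 and 2(ii), the same is true when the normalized companion SSM is compared with the plain shift SSM.

## 4 Examples

The constant $W$ has a geometric form. Give the disk the hyperbolic metric $2|\mathrm dz|/(1-|z|^2)$, and count the perimeter of a segment as twice its length.

**Proposition 1.** *Suppose that $\Omega$ is hyperbolically convex, and that either $\mathbb F=\mathbb C$ or $\Omega\subset\mathbb R$. Then*
$$W=1+\frac{\operatorname{Area}(\Omega)+\operatorname{Perimeter}(\Omega)}{2\pi}.$$

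The segment $[0,\rho]$ has length $\log\kappa$. In every row of the following table, the $\ell_1$ rule needs $M=\kappa$ states per pole as $n\to\infty$. For $\rho=0.999$, that is $1999$.

| Pole region | Field | Optimal cost $W$ | At $\rho=0.999$ |
|---|---|---|---|
| Decays, $[0,\rho]$ | either | $1+\frac1\pi\log\kappa$ | $3.42$ |
| Real poles, $[-\rho,\rho]$ | either | $1+\frac2\pi\log\kappa$ | $5.84$ |
| Period $\ell$, $\bigcup_je^{2\pi ij/\ell}[0,\rho]$ | either | at most $1+\frac\ell\pi\log\kappa$ | below $18$ for $\ell=7$ |
| Disk of radius $\rho$ | $\mathbb C$ | $\kappa$ | $1999$ |
| Disk of radius $\rho$ | $\mathbb R$ | between $\kappa/2$ and $\kappa$ | at least $999.5$ |

The third row follows by bounding $G-1$ by the sum of the corresponding functions for the $\ell$ segments over $\mathbb C$. The last two rows follow from $\max_{|\lambda|\le\rho}P_\lambda(\theta)=\kappa$.

When only a spectral radius is known, SpaceTime's rule is thus asymptotically optimal over $\mathbb C$, and within a factor of two over $\mathbb R$. When the poles are known to be real or seasonal, the optimal cost is only logarithmic in $\kappa$.

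## 5 Conclusion

The $\ell_1$ rule costs the peak of the group-delay envelope, and the best convex or low-rank rescaling rule costs its mean. Two questions remain open. We do not determine the second-order terms of $D_1$ and $D_{\rm cvx}$. We also do not determine the tradeoff when the rank $s$ is comparable to $n$, which includes wide networks and fully trained diagonal SSMs. The results concern linear representation on an infinite horizon, and make no claim about training or numerical conditioning.

# Appendix

## A Related Work

### A.1 Classical Approaches

**Convex stable sets.** The condition $\|a\|_1<1$ is known as superstability [5]. AlSharawi et al. [6] test stability by applying it to a particular sequence of multiples of a polynomial. The phase criterion for stable segments, and its relation to positive realness, are classical [7]. Lemma 3 below is a rank-$s$ form of that criterion. Sets like (2), built around a central polynomial, are standard in fixed-order control [8, 9]. Raising the order to meet a positive-real condition goes back at least to [4]. Our contribution is the optimal reference phase, together with matching bounds on the degree.

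**Function theory.** Tracking an increasing phase by placing zeros at its level crossings is a familiar device in the theory of inner functions [10]. Interpolation with an $\ell_1$ norm on coefficients is used to bound matrix powers and inverses in [11, 12]. It is known that the coefficients of $b_\rho^n$ become small beyond index $\kappa n$; see [12, 13] for much finer estimates on such powers. Choosing fixed basis poles for a pole region is a standard topic in identification [14], where one usually fixes the target class and lets the basis grow. Here the two grow together. Proposition 1 is a Cauchy-type formula from hyperbolic convexity (compare [15]), and we claim novelty only for its role as a state count.

### A.2 Learning Approaches

The closest earlier work is [3]. It uses pole-zero cancellation to enter a convex set containing the ball $\|a\|_1\le1/2$, with a degree bound that depends on a separation condition on the poles. Theorem 1(i) with $r=1/2$ supplies such an extension for every stable denominator, including repeated poles. Theorem 2(ii) applies to their set as well. For fixed $\rho$, it shows that our degree is optimal to leading order for each denominator. Theorems 2(i) and 3 then optimize over all convex sets. These results also quantify the restriction observed in [2].

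## B Proofs

### B.1 The $\ell_1$ Rule

We use standard facts about the Hardy space $H^2\subset L^2(m)$ [16]. If $q$ is monic of degree $n$ with roots in the open disk, then
$$\mathcal K_q:=H^2\ominus\Theta_qH^2=\{u/q^*:\deg u<n\}.$$
The orthogonal projection onto $\mathcal K_q$ is $\Pi_qf=f-\Theta_q\Pi_+(\overline{\Theta_q}f)$, where $\Pi_+$ projects $L^2$ onto $H^2$. The Takenaka–Malmquist orthonormal basis of $\mathcal K_q$ has squared moduli $P_{\lambda_1},\dots,P_{\lambda_n}$ on the circle. By Cauchy–Schwarz,
$$\|f\|_\infty\le\sqrt{\tau_q}\,\|f\|_2\qquad(f\in\mathcal K_q).\tag{4}$$

**Lemma 1.** *Let $q$ and $p_0$ be monic over $\mathbb F$ with roots in the open disk, and let $\deg p_0=d$. Put*
$$\beta=\|\Pi_q\Theta_{p_0}\|_2,\qquad \gamma=\sup\{\|\Pi_q(\Theta_{p_0}h)\|_2:\ h\in H^2,\ \|h\|_2\le1\}.$$
*If $\gamma<1$, there is a polynomial $u$ over $\mathbb F$ with $\deg u<d$ such that $q$ divides $p_0+u$ and $\|u/p_0\|_2\le\beta/\sqrt{1-\gamma^2}$.*

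*Proof.* Let $V:\mathcal K_{p_0}\to\mathcal K_q$ be the restriction of $\Pi_q$. For $f\in\mathcal K_q$,
$$\|V^*f\|_2^2=\|\Pi_{p_0}f\|_2^2=\|f\|_2^2-\sup_{\|h\|_2\le1}|\langle f,\Theta_{p_0}h\rangle|^2\ge(1-\gamma^2)\|f\|_2^2 .$$
So $V$ has a right inverse of norm at most $(1-\gamma^2)^{-1/2}$. Choose $k=u/p_0^*$ with $Vk=-\Pi_q\Theta_{p_0}$ and $\|k\|_2\le\beta/\sqrt{1-\gamma^2}$.

Then $(p_0+u)/p_0^*$ lies in $\Theta_qH^2$, so $q$ divides $p_0+u$. Also $|u/p_0|=|k|$ on the circle. If $q$ and $p_0$ are real, conjugating the coefficients of $u$ gives a second solution of the same norm, and we average the two. ∎

**Proof of Theorem 1.** For (i), let $w_j$ be the squared modulus of the $j$th Taylor coefficient of $\Theta_q$, so that $\sum_jw_j=1$.

*Step 1: reduction to a tail bound.* Take $p_0=z^d$ in Lemma 1. The formula for $\Pi_q$ gives $\|\Pi_qz^t\|_2^2=\sum_{j>t}w_j$. Bounding $\gamma$ by a Hilbert–Schmidt norm,
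$$d\beta^2+\gamma^2\le d\sum_{j>d}w_j+\sum_{t\ge d}\sum_{j>t}w_j=\sum_{j>d}jw_j .$$
Suppose that the last sum is at most $r^2/2$. Then Lemma 1 gives a multiple $p_a$ of $q$ with
$$\|a\|_1^2\le d\|a\|_2^2\le\frac{d\beta^2}{1-\gamma^2}\le r^2 .$$
Since $d>\tau_q\ge n$, each $p_a+tq$ with $t\ge0$ is also a monic multiple of $q$ of degree $d$. The $\ell_1$ norm of its lower coefficients is continuous and unbounded in $t$, so it equals $r$ for some $t$.

*Step 2: growth outside the circle.* Put
$$x=\tfrac18\min\{1,(\kappa L_r/\tau_q)^{1/3}\},\qquad \sigma=x/\kappa .$$
Then $\sigma<1-\rho$, so $\rho e^\sigma<1$. For a root $\lambda$ of $q$, direct calculation gives
$$\tanh\log|b_\lambda(e^{\sigma+i\theta})|=\frac{(1-|\lambda|^2)\sinh\sigma}{(1+|\lambda|^2)\cosh\sigma-2\operatorname{Re}(\bar\lambda e^{i\theta})}\le P_\lambda(\theta)\sinh\sigma .$$
The right side is at most $\kappa\sinh(x/\kappa)\le\sinh x$. Hence $0\le\log|b_\lambda(e^{\sigma+i\theta})|\le(1+Cx^2)\sigma P_\lambda(\theta)$.

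The function $\Lambda(\theta)=\log|\Theta_q(e^{\sigma+i\theta})|$ therefore satisfies
$$0\le\Lambda\le\Lambda_0:=(1+Cx^2)\sigma\tau_q,\qquad \int\Lambda\,\mathrm dm=n\sigma,$$
where the equality is Jensen's formula. The hypothesis on $d$ gives $d\ge(1+Cx^2)\tau_q+\kappa L_r/x$, that is, $\sigma d\ge\Lambda_0+L_r$.

*Step 3: the tail.* Let $\Phi(y)=(e^{2y}-1)/(2y)=e^y\sinh(y)/y$. Both $\Phi(y)$ and $e^{-y}\Phi(y)$ increase for $y\ge0$. Parseval's identity on the circle of radius $e^\sigma$ gives
$$\sum_j\sigma j\,\Phi(\sigma j)\,w_j=\int\Lambda\,\Phi(\Lambda)\,\mathrm dm\le n\sigma\,\Phi(\Lambda_0).$$
Thus
$$\sum_{j>d}jw_j\le n\frac{\Phi(\Lambda_0)}{\Phi(\sigma d)}\le ne^{-L_r}=\frac{r^2}2 ,$$
which proves (i).

Part (ii) is Theorem 2(ii), proved below, with $s=1$ and $\delta=0$. Finally, (1) gives $(n-1)M\le\max_{q\in\mathcal Q_n}\tau_q\le nM$. Together with $\kappa\le2M$ and $\log(2n)\le n$, this yields the bounds on $D_1(n)$. ∎

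### B.2 Lower Bounds

Let $\Delta(\theta)=\operatorname{dist}(e^{i\theta},\Omega)$. This function is $1$-Lipschitz, and $1/\kappa\le\Delta\le1$. It is the scale on which the envelope varies.

**Lemma 2.** *Fix $\theta$, $\lambda\in\Omega$ and $0<\eta\le1/2$. Let $I=\{t:|t-\theta|\le\eta\Delta(\theta)\}$.*

*(a) $G(\theta)\ge1/(8\Delta(\theta))$.*

*(b) $G(t)\ge e^{-4\eta}G(\theta)$ for $t\in I$.*

*(c) If a probability measure $\omega$ on $I$ has mean within $\eta^2\Delta(\theta)$ of $\theta$, then $\int R_\lambda\,\mathrm d\omega\ge(1-C\eta^2)R_\lambda(\theta)$.*

*Proof.* A point of $\Omega$ nearest to $e^{i\theta}$ has modulus at least $1-\Delta(\theta)$. Damp it to a point $\lambda'$ of exactly that modulus. Then $|e^{i\theta}-\lambda'|\le2\Delta(\theta)$, so $P_{\lambda'}(\theta)\ge1/(4\Delta(\theta))$. This proves (a).

The function $f(t)=|e^{it}-\lambda|^2$ satisfies $f\ge\Delta^2$, $|f'|\le2\sqrt f$ and $|f''|\le2$. Since $P_\lambda$ is a constant multiple of $1/f$,
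$$|R_\lambda'|\le2R_\lambda/\Delta,\qquad |R_\lambda''|\le10R_\lambda/\Delta^2 .$$
On $I$ we have $\Delta\ge\Delta(\theta)/2$, so $|\log R_\lambda(t)-\log R_\lambda(\theta)|\le4\eta$. This gives (b). It also gives $|R_\lambda''|\le CR_\lambda(\theta)/\Delta(\theta)^2$ on $I$, and (c) follows by integrating Taylor's formula at $\theta$. ∎

**The delay measure.** Let $p=\prod_{j=1}^d(z-\mu_j)$ have its roots in the closed disk. Define a measure $\nu_p$ of mass $d$ on the circle: a root inside the disk contributes $P_{\mu_j}m$, and a root on the circle contributes a unit point mass. For $|z|>1$, put
$$\alpha_p(z)=\sum_j\operatorname{Arg}(1-\mu_j/z).$$
This is a bounded harmonic argument of $p(z)/z^d$ that vanishes at infinity. Its boundary values $\alpha_p(\theta)$ therefore have mean zero.

A root inside the disk contributes $(P_{\mu_j}-1)/2$ to the derivative of $\alpha_p(\theta)$. A root on the circle contributes slope $-1/2$ and a jump of $+\pi$. So the distributional derivative is the measure
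$$\alpha_p'=\pi(\nu_p-d\cdot m).\tag{5}$$

We test these measures against *tents*. A tent rises linearly from $0$ to $1$ on one arc, falls linearly to $0$ on the next, and vanishes elsewhere. We require the two arcs to have lengths at most $1/2$ and within a factor $2$ of each other.

The next lemma says that rescaling moves little delay between frequencies.

**Lemma 3.** *Let $p$ and $p_0$ be the characteristic polynomials of a member and of the center of a rank-$s$ rescaling family. For every tent $\phi$,*
$$\Big|\int\phi\,\mathrm d\nu_p-\int\phi\,\mathrm d\nu_{p_0}\Big|\le2s .$$

*Proof.* For $|z|>1$, let $\xi_j(z)$ be the eigenvalues of $(z\mathbf I-\mathbf A_0)^{-1}(\mathbf A-\mathbf A_0)$. At most $s$ of them are nonzero. Stability along the segment gives $\prod_j(1-t\xi_j)\ne0$ for $0\le t\le1$, so no $1-\xi_j$ lies in $(-\infty,0]$.

Hence $\sum_j\operatorname{Arg}(1-\xi_j(z))$ is a continuous argument of $p/p_0$ that vanishes at infinity. It must equal $\alpha_p-\alpha_{p_0}$, so $|\alpha_p-\alpha_{p_0}|\le\pi s$. Pass to the boundary, use (5), and integrate by parts, noting that $\int|\phi'|\,\mathrm d\theta=2$. ∎

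The following lemma says that even a poor approximation must contain the target's delay.

**Lemma 4.** *Let $p$ be monic with roots in the closed disk, and let $q\in\mathcal Q_n$. Suppose that $H=u/p$ satisfies $|H-q^*/q|\le\delta<1$ almost everywhere on the circle. For every tent $\phi$,*
$$\int\phi\,\mathrm d\nu_p\ge\int\phi\,g_q\,\mathrm dm-C\Big(1+\log\frac1{1-\delta}\Big).$$

*Proof.* Write $H=u_1/p_1$ in lowest terms, with $p_1$ monic. Since $H$ is bounded on the circle, the roots of $p_1$ lie in the open disk. Also $\nu_p\ge g_{p_1}m$.

The function $H\Theta_{p_1}=u_1/p_1^*$ is analytic near the closed disk, and its modulus on the circle lies in $[1-\delta,1+\delta]$. Factor it as $\Theta_we^f$, where the monic polynomial $w$ collects its zeros in the disk and $f$ is analytic near the closed disk. On the circle, $v=\operatorname{Re}f$ satisfies $|v|\le\log\frac1{1-\delta}$, and $\operatorname{Im}f$ equals the conjugate function $\tilde v$ plus a constant.

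Since $|H\Theta_q-1|\le\delta$, the angle $\chi=\operatorname{Arg}(H\Theta_q)$ is smooth and $|\chi|<\pi/2$. Differentiating arguments in $(H\Theta_q)\Theta_{p_1}=\Theta_q\Theta_we^f$ gives
$$g_{p_1}=g_q+g_w+\tilde v'-\chi'\ge g_q+\tilde v'-\chi'.$$
Multiply by $\phi$, integrate by parts, and use the skew-adjointness of conjugation:
$$\int\phi\,\mathrm d\nu_p\ge\int\phi\,g_q\,\mathrm dm-\|v\|_\infty\big\|\widetilde{\phi'}\big\|_1-\frac\pi2\|\phi'\|_1 .$$

It remains to check the standard bound $\|\widetilde{\phi'}\|_1\le C$. The function $\phi'$ has mean zero, is supported on an arc $J$ with center $t_0$, and is bounded by $3/|J|$. On the doubled arc, use Cauchy–Schwarz and $\|\widetilde{\phi'}\|_2\le\|\phi'\|_2$. Outside it, the zero mean lets us subtract $\cot\frac{\theta-t_0}2$ from the kernel $\cot\frac{\theta-t}2$. This gives $|\widetilde{\phi'}(\theta)|\le C|J|/|\theta-t_0|^2$ for $|J|\le|\theta-t_0|\le\pi$, which has bounded integral. ∎

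**Proof of Theorem 2.** Let $p_0$ be the characteristic polynomial of the center. If $\mathcal A$ $\delta$-fits $q$, Lemmas 3 and 4 give
$$\int\phi\,\mathrm d\nu_{p_0}\ge\int\phi\,g_q\,\mathrm dm-CL\qquad\text{for every tent }\phi.\tag{6}$$

*(i)* Put $\eta=(L/n)^{1/3}$. We may assume that $\eta$ is below a small absolute constant, since otherwise the claimed bound is negative for large $C$.

Let $\Gamma=\int_0^{2\pi}\mathrm d\theta/\Delta$. By Lemma 2(a), $2\pi\le\Gamma\le16\pi W$. Choose $N=\lceil\Gamma/\eta\rceil\le CW/\eta$ nodes $t_j$ that cut the circle into arcs of equal $\mathrm d\theta/\Delta$ measure. On each arc, $\log\Delta$ varies by at most $\eta$. So the length of an arc is within a factor $e^{\eta}$ of $(\Gamma/N)\Delta(t)$, for any point $t$ of that arc.

Let $\phi_j$ be the tent with peak at $t_j$ and feet at the neighboring nodes. Then $\sum_j\phi_j=1$. Choose $\lambda_j\in\Omega$ with $R_{\lambda_j}(t_j)=G(t_j)$. We apply Lemma 2(c) twice, with $2\eta$ in place of $\eta$.

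First, the probability measure proportional to $\phi_jm$ has mean $(t_{j-1}+t_j+t_{j+1})/3$, which is within $\eta^2\Delta(t_j)$ of $t_j$. Hence
$$\int\phi_jR_{\lambda_j}\,\mathrm dm\ge(1-C\eta^2)\,G(t_j)\int\phi_j\,\mathrm dm .$$

Second, for each $\theta$, the weights $\phi_j(\theta)$ define a probability measure with mean $\theta$ on the two adjacent nodes. Taking $\lambda$ with $R_\lambda(\theta)=G(\theta)$ gives
$$\sum_j\phi_j(\theta)G(t_j)\ge\sum_j\phi_j(\theta)R_\lambda(t_j)\ge(1-C\eta^2)\,G(\theta).$$

Now apply (6) to each pair $(\phi_j,q_{\lambda_j})$, use (1), and sum over $j$:
$$d=\sum_j\int\phi_j\,\mathrm d\nu_{p_0}\ge(n-1)(1-C\eta^2)W-\frac{CLW}\eta .$$
Since $n\eta^2=L/\eta=L^{2/3}n^{1/3}\ge1$, this proves (i).

*(ii)* Here $p_0=z^d$, so $\nu_{p_0}=d\cdot m$. Put $\eta=(\kappa L/\tau_q)^{1/3}$, which we may again assume is small. Let $\phi$ be the symmetric tent of half-width $\eta/\kappa$ centered at a maximum point of $g_q$. Its integral against $m$ is $\eta/(2\pi\kappa)$. Apply Lemma 2(c) to each term of $g_q$, and divide (6) by this integral:
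$$d\ge(1-C\eta^2)\tau_q-C\kappa L/\eta\ge\tau_q-C(\kappa L)^{2/3}\tau_q^{1/3}.\qquad∎$$

### B.3 The Optimal Convex Set

**Proof of Theorem 3.** The set (2) is an intersection of closed half-spaces, so it is closed and convex.

*Stability.* Since $\psi$ is $C^1$ with mean zero, the series $\Psi(z)=2i\sum_{j\ge1}\hat\psi(-j)z^{-j}$ converges absolutely for $|z|\ge1$, and $\operatorname{Im}\Psi=\psi$ on the circle. For $a\in\mathcal C$, the function $e^{-\Psi(z)}p_a(z)/z^d$ has nonnegative real part on the circle and equals $1$ at infinity. By the minimum principle, its real part is positive for $|z|>1$, so $p_a$ has no root there. This also bounds the coefficients, so $\mathcal C$ is compact.

*Realization.* Fix $q\in\mathcal Q_n$ and put
$$T(\theta)=\frac1{2\pi}\int_0^\theta\big(nG(t)-g_q(t)+d-nW\big)\,\mathrm dt .$$
By (1) and $d>nW$, the function $T$ is strictly increasing. It satisfies $T(\theta+2\pi)=T(\theta)+d-n$. For each $y\in[0,1]$ there are therefore exactly $d-n$ points $\theta_j\in[0,2\pi)$ with $T(\theta_j)\in y+\mathbb Z$. Define
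$$p(z)=q(z)\prod_{j=1}^{d-n}(z-e^{i\theta_j}),\qquad \zeta_y(\theta)=\pi\Big(\frac12-\{T(\theta)-y\}\Big),$$
where braces denote the fractional part.

The periodic sawtooth $\zeta_y$ has distributional derivative
$$\pi\sum_j\delta_{\theta_j}-\pi(nG-g_q+d-nW)\,m .$$
By (5), this is also the derivative of $\alpha_p-\psi$. The latter function has mean zero, so
$$\alpha_p-\psi=\zeta_y-\int\zeta_y\,\mathrm dm\quad\text{almost everywhere.}$$

We choose $y$ to make the integral vanish. Over $\mathbb C$, the integral is continuous in $y$ by dominated convergence, and its average over $y\in[0,1]$ is zero, so some $y$ works. Over $\mathbb R$, the functions $G$ and $g_q$ are even and $T$ is odd. Then $y=0$ makes $\zeta_y$ odd almost everywhere. It also makes the points $e^{i\theta_j}$ symmetric under conjugation, so $p$ is real.

With this choice, $|\alpha_p-\psi|\le\pi/2$ almost everywhere. This is the inequality in (2), and by continuity it holds for all $\theta$.

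*Strict stability.* Choose $t<1$ so close to $1$ that $\Omega/t$ is a pole region with $nW(\Omega/t)<d$. Apply the construction to $\Omega/t$, and replace each polynomial $p(z)$ by $t^dp(z/t)$. This map is linear in $a$ and multiplies all roots by $t$.

Taking $d=\lfloor Wn\rfloor+1$ gives the upper bound on $D_{\rm cvx}(n)$. The lower bound is Theorem 2(i) with $s=1$ and $\delta=0$. ∎

### B.4 The Closed-loop Rule

**Proof of Theorem 4.** Put $\eta=c_0\varepsilon^2$, where $c_0$ is a small absolute constant. By the choice of $C_\varepsilon$, we may assume that $n\ge16\pi/\eta^2$.

Cut $[-\pi,\pi]$ into $d$ consecutive intervals $J_j$ with $\int_{J_j}G\,\mathrm dm=W/d$, and let $t_j$ be their midpoints. Define
$$\mu_j=(1-\eta\Delta(t_j))e^{it_j},\qquad p_0=\prod_j(z-\mu_j).$$
Let $\mathbf A$ be the companion matrix of $p_0$. Over $\mathbb R$, both $G$ and $\Delta$ are even, so $\mathbf A$ is real.

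*Step 1: the center has delay to spare.* By Lemma 2(a), $\int_{J_j}\mathrm dt/\Delta\le16\pi/n\le\eta^2$. Hence $|J_j|\le2\eta^2\Delta(t)$ for every $t\in J_j$.

Fix $\theta$. Let $I$ be the arc $|t-\theta|\le\sqrt\eta\,\Delta(\theta)$, and put $\mu(t)=(1-\eta\Delta(\theta))e^{it}$. For $t\in I\cap J_j$,
$$|\mu_j-\mu(t)|\le|t_j-t|+\eta|\Delta(t_j)-\Delta(\theta)|\le C\sqrt\eta\,(1-|\mu(t)|).$$
Harnack's inequality gives $P_{\mu_j}(\theta)\ge(1-C\sqrt\eta)P_{\mu(t)}(\theta)$, and Lemma 2(b) gives $G(t)\ge(1-C\sqrt\eta)G(\theta)$. Also $P_{\mu(t)}(\theta)\le C\eta\Delta(\theta)/|t-\theta|^2$ for $|t-\theta|\le\pi$, so $\int_IP_{\mu(t)}(\theta)\,\mathrm dm(t)\ge1-C\sqrt\eta$. Therefore
$$g_{p_0}(\theta)=\frac dW\sum_j\int_{J_j}P_{\mu_j}(\theta)G(t)\,\mathrm dm(t)\ge(1-C\sqrt\eta)\frac dW\,G(\theta)\ge\Big(1+\frac\varepsilon2\Big)nG(\theta).\tag{7}$$

*Step 2: an inner contour.* Fix $q\in\mathcal Q_n$. Let $y=\eta^2\Delta(\theta)$ and $z(\theta)=(1-y)e^{i\theta}$. Since $y<\Delta(\theta)$, no root of $q$ lies on this contour or between it and the circle.

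Every root $\mu$ of $p_0q$ satisfies $x:=|e^{i\theta}-\mu|\ge\eta\Delta(\theta)/3$. This is clear for roots of $q$. For $\mu=\mu_j$ we have $x\ge\eta\Delta(t_j)$, and so $\Delta(\theta)\le x+(1+\eta)\Delta(t_j)\le3x/\eta$.

Thus $y\le3\eta x$ and $yP_\mu(\theta)\le6\eta$. The identity
$$1-|b_\mu(z)|^2=\frac{(1-|z|^2)(1-|\mu|^2)}{|1-\bar\mu z|^2}$$
then gives $-\log|b_\mu(z(\theta))|=(1+O(\eta))\,yP_\mu(\theta)$. Summing over roots and using (1), (7) and Lemma 2(a),
$$\log\left|\frac{\Theta_{p_0}}{\Theta_q}(z(\theta))\right|\le-\frac\varepsilon4\,ynG(\theta)\le-\frac{\varepsilon\eta^2n}{32}.$$

*Step 3: interpolation.* Let $f\in\mathcal K_q$. Reversing and conjugating the $n$ coefficients of its numerator gives $f^\#\in\mathcal K_q$, of the same norm, with $\bar f=zf^\#/\Theta_q$ on the circle. For any polynomial $h$,
$$\langle\Theta_{p_0}h,f\rangle=\frac1{2\pi i}\oint\frac{\Theta_{p_0}}{\Theta_q}\,hf^\#\,\mathrm dz .$$
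Move the integral to the contour of Step 2, whose length is at most $4\pi$. On it,
$$|hf^\#|\le\frac{\|h\|_2\|f\|_2}{1-|z|^2}\le\kappa\eta^{-2}\|h\|_2\|f\|_2 .$$
Since polynomials are dense in $H^2$, the quantities in Lemma 1 satisfy
$$\beta\le\gamma\le2\kappa\eta^{-2}e^{-\varepsilon\eta^2n/32}.$$
This is at most $1/2$ when $C_\varepsilon$ is large. Lemma 1 gives $u$ such that $q$ divides $p_0+u$ and $\|u/p_0\|_2\le2\gamma$. By controllability, choose $\mathbf K$ with $\mathbf K(z\mathbf I-\mathbf A)^{-1}\mathbf B=-u/p_0$. By (3), the closed loop has characteristic polynomial $p_0+u$.

*Step 4: the loop norm.* We use the Hankel argument of [17]. The matrix $(\mathbf K\mathbf A^{i+j}\mathbf B)_{i,j\ge0}$ has rank at most $d$ and operator norm at most $\|u/p_0\|_\infty$. The absolute sums along its diagonal and first superdiagonal are each at most its nuclear norm. Hence $\|\mathbf K\|_{\mathbf A}\le2d\|u/p_0\|_\infty$.

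Apply (4) to $u/p_0^*$, with $\tau_{p_0}\le2d\kappa/\eta$ and $d\le3\kappa n$. This gives
$$\|\mathbf K\|_{\mathbf A}\le4d\gamma\sqrt{2d\kappa/\eta}\le C\eta^{-5/2}\kappa^3n^{3/2}e^{-\varepsilon\eta^2n/32}.$$
For $n\ge C_\varepsilon\log(2\kappa)$, the right side is at most $e^{-\varepsilon\eta^2n/64}$. ∎

### B.5 The Geometric Formula

**Proof of Proposition 1.** In both cases $R_\lambda=P_\lambda$. The measure $P_\lambda m$ is harmonic measure seen from $\lambda$, so the following computation is invariant under Möbius maps.

Suppose first that $\Omega$ is a convex polygon, possibly a segment. The superlevel sets of $\lambda\mapsto P_\lambda(\theta)$ are the horodisks at $e^{i\theta}$. By convexity, $\lambda$ is the maximizer over $\Omega$ exactly when the geodesic ray from $\lambda$ to $e^{i\theta}$ is an outward normal to $\Omega$. This divides the circle into arcs belonging to vertices and to sides.

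A vertex with exterior angle $\vartheta$ sees its arc under the angle $\vartheta$. It contributes $\vartheta/2\pi$ to $W$.

For a side of length $l$, pass to the upper half-plane so that the side is $[i,ie^l]$ and its outward normals point to the right. The normal at $iy$ ends at the real point $x=y$. There the density of harmonic measure from $iy$ is $y/(\pi(x^2+y^2))=1/(2\pi x)$. The side therefore contributes $\int_1^{e^l}\mathrm dx/(2\pi x)=l/2\pi$.

By Gauss–Bonnet, the exterior angles sum to $2\pi+\operatorname{Area}(\Omega)$, which proves the formula for polygons. The general case follows by approximation with inscribed polygons containing $0$, because area, perimeter and $W$ are continuous under Hausdorff convergence of compact convex sets. ∎
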